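# Learning Model Predictive Control without Exploration: Global Optimality and a Sharp Convergence Rate for Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning Model Predictive Control (LMPC) builds a convex terminal cost from the states visited in earlier executions of a task. This terminal cost is pessimistic about unvisited states, and learning can stall at a suboptimal trajectory. We prove that continuous random disturbances remove this obstruction. For a constrained linear system with a convex discounted cost, a greedy LMPC with horizon one converges almost surely to the best cost attainable in its safe set. Arbitrarily small actuator noise with a density suffices. The safe set can be enlarged using the constraints alone, and the limit is then the global optimum. For regular densities we give polynomial iteration bounds. If the density vanishes fast enough at the edge of its support, the guaranteed cost after $j$ iterations in dimension $n\ge3$ has expected excess $O(j^{-2/n})$. For strongly convex costs, no placement of the stored states improves this order.

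## 1. INTRODUCTION

A controller that repeats a task can use each execution to improve the next one. In the LMPC of Rosolia and Borrelli (2017), the convex hull of the recorded states is the terminal set, and a barycentric interpolation of their costs is the terminal cost. For linear systems this gives a convex controller that is safe and never performs worse than before.

The main question is whether this process reaches the optimum. That paper states that a limit trajectory is optimal when the horizon exceeds one, although its Table 2 reports errors of order $10^{-1}$ for horizon two. The proof in Rosolia and Borrelli (2018) uses an interiority condition. Rosolia et al. (2023) prove optimality of a fixed point under a linear independence constraint qualification, and find a suboptimal fixed point numerically when it fails. For disturbed systems, Rosolia, Zhang and Borrelli (2022) obtain safety and a non-increasing cost bound. The closest work is Joa and Borrelli (2024). They combine a one-step controller with systematic exploration of the state space, and prove convergence to the optimal value function on a local region.

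Other trajectory-based methods obtain optimality from optimism. Real-time dynamic programming (Barto et al., 1995) and stochastic dual dynamic programming (Zhang and Sun, 2022; Forcier and Leclère, 2023; Leclère, 2026) select inputs with a *lower* bound on the cost. Barycentric upper bounds are used alongside it (Philpott et al., 2013). Pure exploitation is known to work in some structured problems, including scalar asset acquisition (Nascimento and Powell, 2009), bandits with perturbed contexts (Kannan et al., 2018) and exogenous decision processes (Liang et al., 2026).

We study a controller that acts on the *upper* bound alone and evaluates the stage cost only where the plant has been. We establish four results.

*(i):* [*global optimality*] With horizon one, the expected cost converges to the optimum over the safe set whenever the disturbance has a density on a subspace containing the input directions. No controllability, smoothness or constraint qualification is required. Starting from a safe set with a positive invariance margin, one feasibility test per iteration makes the limit globally optimal.

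*(ii):* [*rate*] For regular densities, the number of iterations is polynomial in the inverse accuracy and the inverse noise amplitude. For $n\ge3$ and densities that vanish fast enough at their edge, accuracy $\varepsilon$ takes $O(\varepsilon^{-n/2})$ iterations.

*(iii):* [*sharpness*] On every strongly convex problem with a bounded density, any barycentric terminal cost needs $\Omega(\varepsilon^{-n/2})$ points to guarantee accuracy $\varepsilon$. Exploration therefore cannot improve the order in (ii).

*(iv):* [*role of the noise*] Learning can stall forever without noise, or with finitely supported noise.

Section 2 sets up the problem. Section 3 presents the controller and proves (i)–(iii). Section 4 proves (iv) on an example.

## 2. PROBLEM FORMULATION

The plant and its constraints are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact and convex. The disturbances are i.i.d., with a known law of compact support $\mathcal W$. The stage cost $h:\mathcal X\times\mathcal U\to[0,\infty)$ is continuous and jointly convex.

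Iteration $j$ starts at $x_0^j=x_S$ and runs over $t=0,\dots,t_j$. The duration is drawn independently of the disturbances and of earlier iterations, with $\mathbb P(t_j\ge t)=\gamma^t$ and $0<\gamma<1$. Minimizing the expected cost of an iteration is thus the problem

$$V^*(x)=\inf\ \mathbb E\sum_{t=0}^\infty\gamma^t h(x_t,u_t),\qquad x_0=x, \tag{2}$$

over causal policies that satisfy (1) almost surely. Put $J^*=V^*(x_S)$. We write $V_S$ for the value of (2) when $\mathcal X$ is replaced by a compact convex subset $S$.

Let $D=\operatorname{diam}\mathcal X$, let $\mathbb B$ be the closed unit ball, and fix $M>0$ with $M\ge\max h/(1-\gamma)$. The Bellman operator is

$$(\mathcal Tf)(x)=\inf_{u\in\mathcal U}\big[h(x,u)+\gamma\,\mathbb Ef(Ax+Bu+w)\big],\qquad x\in\mathcal X,$$

with all functions equal to $+\infty$ outside $\mathcal X$. It is monotone and preserves convexity.

We use the standard facts that $V^*$ is lower semicontinuous, satisfies $V^*=\mathcal TV^*$, and is attained by a stationary policy (Bertsekas and Shreve, 1978, Ch. 9). A convex combination of admissible closed loops driven by the same disturbances is admissible, so $V^*$ is convex. Its domain is the compact convex set $\mathcal C_\infty=\{V^*\le M\}$. The corresponding facts hold for $V_S$.

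### 2.1 Convex Safe Set

After iteration $j$ the controller holds a finite set $\mathcal D^j$ of pairs $(z,c)$, with a state $z\in\mathcal X$ and a label $c\in[0,M]$. The convex safe set is

$$\mathcal{CS}^j=\operatorname{Conv}\{z:(z,c)\in\mathcal D^j\}.$$

The robust predecessor of a set $S$ is

$$\operatorname{Pre}(S)=\{x\in\mathcal X:\ Ax+Bu+\mathcal W\subseteq S\text{ for some }u\in\mathcal U\}.$$

### 2.2 Terminal Cost

As in Rosolia and Borrelli (2017), the terminal cost is the barycentric function

$$P^j(x)=\min\Big\{\sum_i\lambda_ic_i:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz_i=x\Big\}, \tag{3}$$

where the sums run over $(z_i,c_i)\in\mathcal D^j$. On $\mathcal{CS}^j$ it is convex and piecewise affine, with values in $[0,M]$. Elsewhere it is $+\infty$.

## 3. LMPC FOR STOCHASTIC LINEAR SYSTEMS

### 3.1 LMPC Control Design

At the state $x=x_t^j$ the controller solves the convex one-step problem

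$$F^j(x)=\min_{u\in\mathcal U}\big[h(x,u)+\gamma\,\mathbb EP^{j-1}(Ax+Bu+w)\big]\quad\text{s.t.}\quad Ax+Bu+\mathcal W\subseteq\mathcal{CS}^{j-1}, \tag{4}$$

and applies a minimizer, chosen by any measurable rule. Thus $F^j=\mathcal TP^{j-1}$. At the end of the iteration it sets

$$\mathcal D^j=\mathcal D^{j-1}\cup\{(x_t^j,F^j(x_t^j)):0\le t\le t_j\}\cup\{(z,M):z\in\mathcal Z^j\}. \tag{5}$$

Here $\mathcal Z^j$ is any finite subset of $\operatorname{Pre}(\mathcal{CS}^{j-1})$, chosen without knowledge of later iterations. It may be empty. These optional points enlarge the safe set and carry only the worst-case label.

**Remark 1.** Under disturbances, a realized cost-to-go need not bound the expected cost. Visited states are therefore labelled with the optimal value of (4), as in Barto et al. (1995).

**Assumption 1.** We have $x_S\in\mathcal{CS}^0$, and $\mathcal TP^0(z)\le c$ for all $(z,c)\in\mathcal D^0$.

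For example, one may label with $M$ the vertices of any robust control invariant polytope that contains $x_S$.

### 3.2 Recursive feasibility and performance bound

Let $J^j$ be the expected cost of iteration $j$, given the earlier iterations.

**Theorem 1.** *Let Assumption 1 hold. Then (4) is feasible at every time of every iteration, and the constraints in (1) are satisfied. Moreover $V^*\le F^j\le P^{j-1}$ on $\mathcal{CS}^{j-1}$, and*

$$V_{\mathcal{CS}^{j-1}}(x_S)\le J^j\le F^j(x_S),\qquad F^{j+1}(x_S)\le F^j(x_S).$$

**Proof:** Adding data lowers (3), so $P^j\le P^{j-1}$ and $F^{j+1}\le F^j$. On $\operatorname{Pre}(\mathcal{CS}^{j-1})$ we have $F^j\le\max h+\gamma M\le M$. By induction, every $(z,c)\in\mathcal D^j$ therefore satisfies $\mathcal TP^j(z)\le c\le M$. Convexity of $\mathcal TP^j$ gives $\mathcal TP^j\le P^j$.

Hence (4) is feasible on $\mathcal{CS}^{j-1}$ and keeps the state there. Along the closed loop,

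$$F^j(x_t)=h(x_t,u_t)+\gamma\,\mathbb E_tP^{j-1}(x_{t+1})\ge h(x_t,u_t)+\gamma\,\mathbb E_tF^j(x_{t+1}), \tag{6}$$

where $\mathbb E_t$ averages over $w_t$. Iterating (6) shows that $F^j$ bounds the expected cost of this admissible policy from every state in $\mathcal{CS}^{j-1}$. ∎

We call $F^j(x_S)$ the *guaranteed cost*. Define

$$e_j=F^j(x_S)-J^*,\qquad \zeta_j=V_{\mathcal{CS}^{j-1}}(x_S)-J^*.$$

Both sequences are non-increasing, and $0\le\zeta_j\le J^j-J^*\le e_j\le M$. The number $\zeta_j$ is the price of staying in the current safe set.

### 3.3 Convergence properties

**Assumption 2.** The disturbance takes values in a nonzero subspace $\mathcal E\supseteq\operatorname{im}B$ and has a density $\varphi$ on $\mathcal E$.

This covers every density on $\mathbb R^n$. For $B\neq0$, it also covers actuator noise $w=B\xi$, where $\xi$ has a density on $\mathbb R^m$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then, almost surely,*

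$$\lim_{j\to\infty}J^j=\lim_{j\to\infty}F^j(x_S)=\lim_{j\to\infty}V_{\mathcal{CS}^j}(x_S).$$

*In particular, if no optional points are stored, the limit is the optimal cost among all causal policies that remain in $\mathcal{CS}^0$.*

When an iteration $j$ is fixed, we condition on the earlier iterations and abbreviate

$$S=\mathcal{CS}^{j-1},\qquad P=P^{j-1},\qquad F=F^j,\qquad \Delta=P-F\ge0\ \text{ on }S.$$

We continue the closed loop $(x_t,u_t)$ beyond $t_j$, so that it is independent of $t_j$. Let $(\hat x_t,\hat u_t)$ be an optimal closed loop for $V_S(x_S)$, driven by the same disturbances, and put $d_t=\hat x_t-x_t$. Then $|d_t|\le D$. Since the disturbance is additive, $d_t$ is determined before $w_{t-1}$ is drawn. One-sided directional derivatives are written $\partial f(x;d)$.

The first lemma adapts the classical sufficiency argument for the convex maximum principle. Its weights discard states where the derivatives cannot be controlled.

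**Lemma 1.** *For $t\ge1$, let $\chi_t\in[0,1]$ be a function of $w_0,\dots,w_{t-1}$ such that $\partial F(x_t;d_t)$ is bounded on $\{\chi_t>0\}$. Put $\Pi_0=1$ and $\Pi_t=\chi_1\cdots\chi_t$. Then*

$$e_j-\zeta_j\le\sum_{t\ge1}\gamma^t\,\mathbb E\Big[\Pi_{t-1}\Big((1-\chi_t)M+\chi_t\big(\Delta(x_t)+\partial\Delta(x_t;d_t)\big)\Big)\Big], \tag{7}$$

*where a term with weight zero is read as zero, and the series as the lower limit of its partial sums.*

**Proof:** For $\lambda\in(0,1]$, the input $(1-\lambda)u_t+\lambda\hat u_t$ is feasible for (4) at $x_t+\lambda d_t$. Hence

$$F(x_t+\lambda d_t)\le(1-\lambda)h(x_t,u_t)+\lambda h(\hat x_t,\hat u_t)+\gamma\,\mathbb E_tP(x_{t+1}+\lambda d_{t+1}).$$

Subtract the equality in (6), divide by $\lambda$, and let $\lambda\downarrow0$. The limit passes under $\mathbb E_t$ because $P$ is Lipschitz on $S$. With $L_t=F(x_t)+\partial F(x_t;d_t)$, we obtain

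$$L_t\le h(\hat x_t,\hat u_t)+\gamma\,\mathbb E_t\big[P(x_{t+1})+\partial P(x_{t+1};d_{t+1})\big].$$

By convexity, the bracket is at most $P(\hat x_{t+1})\le M$. On $\{\chi_{t+1}>0\}$ it also equals $L_{t+1}+\Delta(x_{t+1})+\partial\Delta(x_{t+1};d_{t+1})$. Combine these two bounds with weights $1-\chi_{t+1}$ and $\chi_{t+1}$.

Now multiply by $\gamma^t\Pi_t$, take expectations and sum over $t$. The terms $\gamma^t\mathbb E[\Pi_tL_t]$ telescope, with $L_0=F(x_S)$ and $L_t\le F(\hat x_t)\le M$. Since $h\ge0$ and $\Pi_t\le1$, the stage costs sum to at most $V_S(x_S)$. ∎

For a convex function $f$, write $\delta_vf(z)=f(z+v)+f(z-v)-2f(z)\ge0$.

**Lemma 2.** *Let $K\subset\mathbb R^k$ be compact and convex. Let $f$ be convex on $K+2r\mathbb B$ with values in $[0,M]$. Then $f$ is $M/r$-Lipschitz on $K+r\mathbb B$, and for $|v|\le r$,*

$$\int_K\delta_vf(z)\,dz\le\frac{2M}{r}\,|v|^2(\operatorname{diam}K)^{k-1}.$$

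**Proof:** A segment in $K+r\mathbb B$ can be prolonged by $r$ at both ends within the domain of $f$. Monotonicity of slopes gives the Lipschitz bound.

Let $\tau=|v|$. Parametrize a line parallel to $v$ by arc length, and suppose that it meets $K$ in $[l_1,l_2]$. With $g(l)=f(l)-f(l-\tau)$,

$$\int_{l_1}^{l_2}\delta_vf=\int_{l_2}^{l_2+\tau}g-\int_{l_1}^{l_1+\tau}g\le\frac{2M\tau^2}{r}.$$

Integrate over the projection of $K$ along $v$, whose volume is at most $(\operatorname{diam}K)^{k-1}$. ∎

**Proof of Theorem 2:** The idea is that learning makes $\Delta$ small at visited states. Since $\Delta\ge0$, its gradient is then small too, except near kinks of $P$. The noise prevents the state from concentrating near those kinks.

*Step 1: the state avoids small sets.* Fix $t\ge1$. Under every policy, $x_t$ lies in the affine space

$$\mathcal A_t=A^tx_S+\mathcal E+A\mathcal E+\dots+A^{t-1}\mathcal E.$$

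In particular, $d_t$ is parallel to $\mathcal A_t$. In Steps 1–3, volumes, balls and gradients are taken within $\mathcal A_t$.

The vector $(Bu_i+w_i)_{i<t}$ lies in a fixed bounded subset of $\mathcal E^t$. Restricted to the event that $\varphi(w_i)\le\Lambda$ for all $i<t$, its law has density at most $\Lambda^t$. The state $x_t$ is its image under a fixed affine map onto $\mathcal A_t$. Thus, for every Borel set $N\subseteq\mathcal A_t$,

$$\mathbb P(x_t\in N)\le t\,\mathbb P(\varphi(w)>\Lambda)+C_t\Lambda^t\operatorname{vol}N.$$

Taking the infimum over $\Lambda$ gives $\mathbb P(x_t\in N)\le\omega_t(\operatorname{vol}N)$. Here $\omega_t$ is non-decreasing, tends to zero at zero, and does not depend on the policy.

*Step 2: a small residual has a small gradient.* Fix $\eta>0$ and $0<\tau\le r$. Let $K_t^j$ be the set of points of $\mathcal A_t$ whose ball of radius $2r$ lies in $S$. It is compact and convex. As for any convex set of diameter at most $D$, the boundary layer $(S\cap\mathcal A_t)\setminus K_t^j$ has volume at most $Cr$. Here and below in this proof, $C$ depends only on $n,D,M$.

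Choose an orthogonal basis $(v_i)$ of directions of $\mathcal A_t$, with $|v_i|=\tau$. Call $x\in K_t^j$ *good* if $P$ and $F$ are differentiable at $x$ and

$$\Delta(x)\le\eta\tau,\qquad \delta_{v_i}P(x)\le\eta\tau\quad\text{for all }i.$$

At a good point and for $v=\pm v_i$, the tangent inequalities for $P(x-v)$ and $F(x+v)$ give

$$0\le\Delta(x+v)\le\Delta(x)+\nabla\Delta(x)\cdot v+\delta_vP(x).$$

Therefore $|\nabla\Delta(x)|\le2\sqrt n\,\eta$.

Convex functions are differentiable almost everywhere. By Lemma 2 and Markov's inequality, the conditions on $\delta_{v_i}P$ fail on a set of volume at most $C\tau/(r\eta)$.

Fix $T$ and apply Lemma 1 with $\chi_t=\mathbf 1\{x_t\text{ is good}\}$ for $t\le T$, and $\chi_t=0$ afterwards. Averaging also over the earlier iterations,

$$\mathbb E[e_j-\zeta_j]\le\gamma^TM+\sum_{t=1}^T\Big[\eta\tau+2\sqrt n\,\eta D+M\omega_t\Big(Cr+\frac{C\tau}{r\eta}\Big)+M\,\mathbb P(R_t^j)\Big], \tag{8}$$

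where $R_t^j$ is the event that $x_t^j\in K_t^j$ and $\Delta(x_t^j)>\eta\tau$.

*Step 3: large residuals become rare.* If $R_t^j$ occurs and $t\le t_j$, then (5) gives $(P^{j-1}-P^j)(x_t^j)>\eta\tau$. Both functions are $M/r$-Lipschitz on the ball of radius $r$ about $x_t^j$. Hence the quantity

$$\int_{\mathcal X\cap\mathcal A_t}\min\{P^j,M\}$$

drops by at least a positive constant independent of $j$. It is bounded, nonnegative and non-increasing, so the number of such drops has a deterministic bound. By independence of $t_j$, we get $\sum_j\gamma^t\,\mathbb P(R_t^j)<\infty$.

In (8), let $j\to\infty$, then $\tau\to0$, $r\to0$, $\eta\to0$ and $T\to\infty$, in this order. We obtain $\mathbb E[e_j-\zeta_j]\to0$. Both sequences are bounded and monotone, and $e_j\ge\zeta_j$, so their limits agree almost surely. Theorem 1 gives the claim for $J^j$. ∎

It remains to make $\zeta_j$ vanish. This involves only the constraints. We use the familiar convexity argument for backward reachable sets (cf. Gutman and Cwikel, 1987).

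**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose there is $r>0$ such that every $x\in\mathcal{CS}^0$ has an input $u\in\mathcal U$ with*

$$Ax+Bu+\mathcal W+2r\mathbb B\subseteq\mathcal{CS}^0. \tag{9}$$

*Choose $\mathcal Z^j$ by one of the following rules.*

*(a) Draw one independent uniform point of $\mathcal X$, and keep it if it lies in $\operatorname{Pre}(\mathcal{CS}^{j-1})$.*

*(b) If $\mathcal X$ and $\mathcal U$ are polytopes, take the vertices of $\operatorname{Pre}(\mathcal{CS}^{j-1})$.*

*Then $J^j\to J^*$ and $F^j(x_S)\to J^*$ almost surely. Under (b), $\zeta_j\le M(1-r/D)^{j-1}$.*

**Proof:** Let $S_0=\{x:x+r\mathbb B\subseteq\mathcal{CS}^0\}$ and $S_\theta=(1-\theta)S_0+\theta\,\mathcal C_\infty$. By (9), some closed loop from $x_S$ stays in $S_0$ for $t\ge1$. Mixing it with an optimal closed loop shows that

$$S_\theta\subseteq\mathcal{CS}^{j-1}\quad\Longrightarrow\quad\zeta_j\le(1-\theta)M.$$

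Put $\lambda=r/D$ and $\theta'=\theta+\lambda(1-\theta)$. We claim that $S_{\theta'}\subseteq\operatorname{Pre}(S_\theta)$. Take $x\in S_0$ with an input satisfying (9), and $z\in\mathcal C_\infty$ with an input that keeps it in $\mathcal C_\infty$. For any $w\in\mathcal W$, let $x^+$ and $z^+$ be their successors. The mixed input sends $(1-\theta')x+\theta'z$ to

$$(1-\theta)\big[x^++\lambda(z^+-x^+)\big]+\theta z^+.$$

The bracket is within $r$ of $x^+$, so it lies in $S_0$. This proves the claim, and the bound for (b) follows by induction.

Under (a), every tail of the test sequence is almost surely dense in $\mathcal X$. Once $S_\theta\subseteq\mathcal{CS}^j$, all later test points in $S_{\theta'}$ are kept. Every compact subset of $\operatorname{Int}S_{\theta'}$ then lies in a later safe set. Because $S_0+r\mathbb B\subseteq\mathcal C_\infty$, the set $S_{(\theta+\theta')/2}$ is such a subset. Repeating this step drives $\theta$ to one.

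In both cases $\zeta_j\to0$, and Theorem 2 applies. ∎

A deterministic plant can be given the required noise on purpose.

**Corollary 1.** *Consider $x_{t+1}=Ax_t+Bu_t$ with $B\ne0$ and optimal discounted cost $J^*_{\rm det}$. Apply $u_t=\bar u_t+\rho\xi_t$, where $0<\rho\le1$ and the $\xi_t$ are i.i.d. uniform on a ball $\mathcal N$ centred at zero. Compute $\bar u_t$ by (4)–(5) and rule (a), with disturbance $\rho B\xi$, input set $\{\bar u:\bar u+\rho\mathcal N\subseteq\mathcal U\}$ and stage cost $\mathbb Eh(x,\bar u+\rho\xi)$. Suppose that $x_S\in\mathcal{CS}^0$, that the initial labels equal $M$, and that (9) holds for $\rho=1$. Then the constraints always hold, and almost surely*

$$\lim_{j\to\infty}J^j\le J^*_{\rm det}+\rho M.$$

**Proof:** The hypotheses of Theorem 3 hold for every $\rho\le1$, with $\mathcal E=\operatorname{im}B$. Combine the deterministic optimal trajectory, with weight $1-\rho$, and an admissible closed loop for amplitude one, with weight $\rho$. The result is admissible for amplitude $\rho$ and costs at most $(1-\rho)J^*_{\rm det}+\rho M$. ∎

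### 3.4 Convergence rate

**Assumption 3.** The disturbance has a density $\varphi$ on $\mathbb R^n$. There are constants $a,b>0$ and a 1-Lipschitz function $s\ge0$, with $\Omega:=\{s>0\}=\{\varphi>0\}$, such that $\log\varphi$ is locally Lipschitz on $\Omega$ and

$$|\nabla\log\varphi|\le a/s\ \text{ a.e. on }\Omega,\qquad \sigma:=\big(\mathbb E\,s(w)^{-b}\big)^{-1/b}>0.$$

Rescaling the disturbance rescales $\sigma$ and leaves $a,b$ unchanged, so $\sigma$ measures its amplitude.

For example, take $s(w)=\max\{R-|w|,0\}$ and $\varphi\propto s^ke^{-\psi}$ on $\Omega$, with $k\ge0$ and $\psi$ Lipschitz. Then every $b<k+1$ is allowed. The case $k=0$ includes uniform and truncated Gaussian laws.

**Theorem 4.** *Let Assumptions 1 and 3 hold. Put $p=\max\{n,3\}/2$, and let*

$$q\ge p,\qquad q>1+\frac{n+p+1}{b}.$$

*For $0<\varepsilon\le M$, let $N_\varepsilon$ be the number of iterations with $e_j>\varepsilon$ and $\zeta_j\le\varepsilon/2$. Then*

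$$\mathbb EN_\varepsilon\le C\Big(\frac D\sigma\Big)^{n+p+2}\Big(\frac M\varepsilon\Big)^q, \tag{10}$$

*where $C$ depends only on $n,a,b,q,\gamma$. If $\zeta_1=0$, or in the setting of Theorem 3(b), it follows that*

$$\mathbb E[J^j]-J^*\le\mathbb E[e_j]=O(j^{-1/q}).$$

*For $n\ge3$ and $b>(3n+2)/(n-2)$, one may take $q=n/2$.*

In the example above, $k\ge11$ gives $q=n/2$ for every $n\ge3$, and $k\ge4$ does so for $n\ge7$. If no optional points are stored, the theorem applies with $\mathcal X$ replaced by $\mathcal{CS}^0$, which makes $\zeta_1=0$.

The sampling distribution changes as the controller learns, and old labels are never recomputed. The proof handles both effects with a potential that measures *relative* progress at all spatial scales.

**Proof:** Rescale so that $M=D=1$. Then $s\le1$ and $\sigma\le1$. Choose $\kappa\in(0,1)$ so small that

$$\mu:=(1+\kappa)^2<p,\qquad \mu+\frac{n+p+1+\kappa}{b}\le q. \tag{11}$$

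The symbol $\lesssim$ hides constants that depend only on $n,a,b,q,\gamma$.

Condition on the earlier iterations, and suppose that iteration $j$ is counted by $N_\varepsilon$. Let $\bar{\mathbb E}$ denote expectation given also $t_j\ge1$. Write the last state of the iteration as $x=y+w$, where $w=w_{t_j-1}$. Given $t_j$ and $y$, the vector $w$ has density $\varphi$, and $y+\mathcal W\subseteq S$. Under $\bar{\mathbb E}$, the event $t_j=t$ has probability $\gamma^t/H$, where $H=\gamma/(1-\gamma)$.

*Step 1: a large gap forces a large residual.* Define $s_0$ by $H(2s_0/\sigma)^b=\varepsilon/4$, and let

$$\chi(w)=\min\{1,\max\{s(w)/s_0-1,0\}\}.$$

If $\chi(w_{t-1})>0$, the ball of radius $s_0$ about $x_t$ lies in $S$. Lemma 1 therefore applies with $\chi_t=\chi(w_{t-1})$. By Markov's inequality, $\mathbb E[1-\chi]\le(2s_0/\sigma)^b$.

The function $\chi\varphi$ is Lipschitz with compact support in $\Omega$. Almost everywhere,

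$$|\nabla(\chi\varphi)|\le(a+2)\,\varphi\,s^{-1}\mathbf 1\{s>s_0\}.$$

Since $d_t$ is determined before $w_{t-1}$, we can integrate by parts in this disturbance:

$$\int\chi\varphi\,\nabla\Delta(y+w)\cdot d_t\,dw=-\int\Delta(y+w)\,\nabla(\chi\varphi)\cdot d_t\,dw.$$

We use $|d_t|\le1$ and $s\le1$ to bound each conditional expectation in (7). The resulting bounds are nonnegative, so the factors $\Pi_{t-1}\le1$ can be dropped. This gives

$$e_j-\zeta_j\le\frac\varepsilon4+(a+3)H\,\bar{\mathbb E}\Big[\frac{\Delta(x)}{s(w)}\mathbf 1\{s(w)>s_0\}\Big]. \tag{12}$$

For a counted iteration, $e_j-\zeta_j-\varepsilon/4\ge e_j/4$.

*Step 2: localization.* We use a Whitney decomposition (Stein, 1970). Given $y$, call a half-open dyadic cube of side $\ell$ admissible if $s(\cdot-y)\ge2\sqrt n\,\ell$ on it. The maximal admissible cubes partition $y+\Omega$. Let $K$ be the one containing $x$, and let $\ell$ be its side. Its parent is not admissible, so

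$$2\sqrt n\,\ell\le s(\cdot-y)\le6\sqrt n\,\ell\ \text{ on }K,\qquad \overline K+2\sqrt n\,\ell\,\mathbb B\subseteq S. \tag{13}$$

By Assumption 3, $\varphi(\cdot-y)$ varies on $K$ by a factor of at most $e^{a/2}$. Thus, given $(t_j,y,K)$, the density of $x$ is within this factor of the uniform density on $K$. Write $f_K$ for the mean of $f$ over $K$. From (12) and (13),

$$e_j\lesssim\bar{\mathbb E}\Big[\frac{\Delta_K}\ell\mathbf 1\{6\sqrt n\,\ell>s_0\}\Big]\le\bar{\mathbb E}\Big[\frac{\Delta_K}\ell\mathbf 1\{s(w)>s_0/3\}\Big]. \tag{14}$$

Next we bound the remaining error $G=P-V^*$ along the closed loop. By (6), for $t\ge1$,

$$F(x_S)\ge\mathbb E\Big[\sum_{i<t}\gamma^ih(x_i,u_i)+\gamma^tP(x_t)\Big].$$

Bellman's equation bounds $J^*$ from above by the same expression with $V^*$ in place of $P$. Hence $\mathbb EG(x_t)\le\gamma^{-t}e_j$. Put $\theta=1/(1+\kappa)$. Jensen's inequality and $\varepsilon<e_j$ give

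$$\bar{\mathbb E}\big[(G_K+\varepsilon)^\theta\big]\lesssim\sum_{t\ge1}\gamma^t(\gamma^{-t}e_j)^\theta\lesssim e_j^\theta. \tag{15}$$

*Step 3: the gain from one stored state.* The new terminal cost $P^j$ is convex, with $P^j\le P$ and $P^j(x)\le F(x)$. For $z\in K$, the point $2z-x$ lies in $S$ by (13). Therefore $2P^j(z)\le F(x)+P(2z-x)$. Together with $P^j\le P$, this gives

$$(P-P^j)_K\ge\Gamma(x):=\frac1{2\ell^n}\int_K\max\{\Delta(x)-\delta_{x-z}P(z),\,0\}\,dz.$$

Average over $x\in K$, and keep only the pairs with $|x-z|_\infty\le\lambda\ell$, where $\lambda\le1$. For each $x$, the retained points $z$ have volume at least $(\lambda\ell)^n$. For each difference $v=x-z$, apply Lemma 2 with $r=\sqrt n\,\ell$. We obtain

$$\Gamma_K\ge\tfrac12\lambda^n\big(\Delta_K-C_n\lambda^2\big),\qquad C_n=2^{n+1}n^{n/2}.$$

Take $\lambda^2=\Delta_K/(2C_n)$. Since $\Delta_K\le1$ and $p\ge n/2$,

$$\bar{\mathbb E}\big[(P-P^j)_K\,\big|\,t_j,y,K\big]\gtrsim\Delta_K^{1+p}. \tag{16}$$

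*Step 4: the potential.* Let $g(c)=1-\big(\varepsilon/(c+\varepsilon)\big)^\kappa$, which is increasing and concave on $[0,\infty)$. Define

$$\Phi^j=\sum_Q\ell(Q)^{n+\kappa}\,g\big((P^j-V^*)_Q\big).$$

The sum runs over all dyadic cubes $Q\subseteq\mathcal X$, with side $\ell(Q)$. The factor $g(\cdot)$ is replaced by $1$ when $Q\not\subseteq\mathcal{CS}^j$.

Each term is nonnegative and non-increasing in $j$. There are at most $\ell^{-n}$ cubes of each side $\ell\le1$, so $\Phi^0\le(1-2^{-\kappa})^{-1}$.

To bound the decrease of $\Phi$, keep only the term $Q=K$. Concavity of $g$, the bound (16) and $\mathbb P(t_j\ge1)=\gamma$ give

$$\mathbb E[\Phi^{j-1}-\Phi^j]\gtrsim\varepsilon^\kappa\,\bar{\mathbb E}Y,\qquad Y=\frac{\ell^{n+\kappa}\Delta_K^{1+p}}{(G_K+\varepsilon)^{1+\kappa}}. \tag{17}$$

*Step 5: conclusion.* Put $\nu=p-\mu>0$ and $\beta=(n+p+1+\kappa)/\nu$. Then $1+\mu+\nu=1+p$, and

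$$(\Delta_K/\ell)^{1+p}=Y\cdot\big[(G_K+\varepsilon)^\theta\big]^\mu\cdot\big[\ell^{-\beta}\big]^\nu.$$

Apply Hölder's inequality to (14), and use (13) and (15). This yields

$$e_j^{1+p}\lesssim\bar{\mathbb E}[Y]\;e_j^{1+\kappa}\;I^\nu,\qquad I=\mathbb E\big[s^{-\beta}\mathbf 1\{s>s_0/3\}\big].$$

If $\beta\le b$, Jensen's inequality gives $I\le\sigma^{-\beta}$. Otherwise,

$$I\le\sigma^{-b}(s_0/3)^{b-\beta}\lesssim\sigma^{-\beta}\varepsilon^{1-\beta/b}.$$

In both cases, (11) and $q\ge p$ imply $I^\nu\lesssim\sigma^{-(n+p+2)}\varepsilon^{p-q}$. Since $e_j>\varepsilon$, (17) becomes

$$\mathbb E[\Phi^{j-1}-\Phi^j]\gtrsim\sigma^{n+p+2}\varepsilon^q.$$

Whether iteration $j$ is counted depends only on the earlier iterations. Averaging over them and summing over $j$ proves (10).

If $\zeta_1=0$, or under Theorem 3(b), only $O(1+\log(1/\varepsilon))$ iterations have $\zeta_j>\varepsilon/2$. Since $e_j$ is non-increasing, Markov's inequality gives $\mathbb P(e_j>\varepsilon)\le\min\{1,C'\varepsilon^{-q}/j\}$. As $q>1$, integration over $\varepsilon$ gives $\mathbb Ee_j=O(j^{-1/q})$.

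Finally, for $n\ge3$ the inequality $n/2>1+(n+p+1)/b$ is equivalent to $b>(3n+2)/(n-2)$. ∎

The exponent $2/n$ is the classical one for polyhedral approximation of convex functions (cf. Dudley, 1974). The next result shows that it cannot be improved here, even if the stored states are chosen freely and labelled with their exact optimal costs.

**Theorem 5.** *Suppose that $J^*<\infty$, that $h(x,u)-\alpha|x|^2$ is jointly convex for some $\alpha>0$, and that $w$ has a bounded density $\varphi$ on $\mathbb R^n$. Let $P$ be the barycentric function of any $k$ pairs $(z_i,c_i)$ with $c_i\ge V^*(z_i)$. Then*

$$\mathcal TP(x_S)-J^*\ge\frac{\gamma\alpha}8\big(2k\|\varphi\|_\infty\big)^{-2/n}.$$

**Proof:** By Bellman's equation, $V^*-\alpha|\cdot|^2$ is convex. For every convex combination $x=\sum_i\lambda_iz_i$,

$$\sum_i\lambda_ic_i\ge V^*(x)+\alpha\sum_i\lambda_i|z_i-x|^2.$$

Hence $(P-V^*)(x)\ge\alpha\min_i|z_i-x|^2$.

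We may assume that $\mathcal TP(x_S)$ is finite. Let $u$ attain it and put $y=Ax_S+Bu$. Then

$$\mathcal TP(x_S)-J^*\ge\gamma\,\mathbb E(P-V^*)(y+w).$$

Choose $r$ with $k\|\varphi\|_\infty(2r)^n=1/2$. With probability at least $1/2$, the point $y+w$ is at distance at least $r$ from every $z_i$. The right-hand side is thus at least $\gamma\alpha r^2/2$. ∎

**Remark 2.** Without optional points, the LMPC stores $O(j)$ states in expectation over $j$ iterations. Jensen's inequality and Theorem 5 then give $\mathbb Ee_j=\Omega(j^{-2/n})$. If also $\zeta_1=0$ and Theorem 4 applies with $q=n/2$, we have

$$\mathbb Ee_j=\Theta(j^{-2/n}).$$

This holds for each such problem individually, including constrained linear quadratic problems with a positive definite state weight.

## 4. EXAMPLE: A DELAY CHAIN

The following example can be analysed exactly. Let $\mathcal X=[-1,1]^n$, $\mathcal U=[-1,1]$ and

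$$x^+=(x_2,\dots,x_n,\,u+\xi),\qquad |\xi|\le\rho\le\tfrac18,\qquad h(x,u)=|x|^2/n.$$

The initial state is $x_S=(\frac12,\dots,\frac12)$. Label the vertices of $\mathcal X$ with $M$, and the vertices of $x_S+[-\rho,\rho]^n$ with $c=(\frac12+\rho)^2/(1-\gamma)$. The inputs $u=0$ and $u=\frac12$, respectively, verify Assumption 1. We store no optional points.

Since $\mathcal{CS}^0=\mathcal X$, Theorem 2 gives $J^j\to J^*$ whenever $\xi$ has a density, for every $n$ and $M$.

*No noise.* Let $\rho=0$, and give the LMPC any horizon $N\le n$. For a plan from $x_S$, let $\delta=\max_i|u_i-\frac12|$. Each stage cost is at least $\frac14-\delta$. All planned inputs appear in the terminal state, so its barycentric representation puts weight at least $\frac23\delta$ on the vertices of $\mathcal X$. The predicted cost is therefore at least

$$c+\delta\Big[\tfrac23\gamma^N(M-c)-\frac1{1-\gamma}\Big].$$

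For large $M$, the unique minimizer is $u\equiv\frac12$, and the data never change. Every iteration has expected cost $1/(4(1-\gamma))$, whereas $u\equiv0$ costs at most $n/4$. The ratio is unbounded as $\gamma\to1$.

*Finitely supported noise.* Let $n=1$, $\rho>0$, and $\xi=\pm\rho$ with equal probabilities. Suppose that the only stored states are $\pm1$, $\frac12$ and $\frac12\pm\rho$, or a subset containing the initial data. The values of $P$ on $[\frac12-\rho,\frac12+\rho]$ lie in $[0,c]$, so its slopes there have magnitude at most $c/\rho$. To the left its slope is at most $-(M-c)/2$, and to the right at least $(M-c)/2$.

If $M-c>2c/\rho$, then $u=\frac12$ uniquely minimizes $P(u-\rho)+P(u+\rho)$. By induction no other state is ever visited, although the optimal input is $u=0$.

*Small continuous noise.* Let $n=1$ and let $\xi$ be uniform on $[-\rho,\rho]$. Let $z$ be the smallest stored state above $-1$. As long as $-1$ has not been visited, $P$ is affine and strictly decreasing on $[-1,z]$. A minimizer of (4) thus satisfies $u+\rho\ge z$, and all new states are at least $z-2\rho$.

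For $j\le1/(8\rho)-1/2$, every state of iteration $j$ is therefore at least $\frac14$. Consequently

$$J^j-J^*\ge\frac\gamma{1-\gamma}\Big(\frac1{16}-\rho^2\Big).$$

Some power of the inverse noise amplitude is thus unavoidable in (10).

## 5. CONCLUSIONS

Under continuous disturbances, a one-step LMPC learns the optimal cost while always acting on its pessimistic terminal cost. Under the conditions of Remark 2, the states that it visits are as useful, up to a constant factor, as the best possible choice of stored states.

The results concern discounted costs and assume that the expectation in (4) is evaluated exactly. Monotonicity and the lower bound refer to the guaranteed cost $F^j(x_S)$, and the expected cost $J^j$ may converge faster. We have not determined the sharp exponent for $n\le2$, for uniform noise, or for noise confined to the actuators.

## REFERENCES

Barto, A.G., Bradtke, S.J., and Singh, S.P. (1995). Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72.

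Bertsekas, D.P. and Shreve, S.E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

Forcier, M. and Leclère, V. (2023). Trajectory following dynamic programming algorithms without finite support assumptions. *Journal of Convex Analysis*, 30.

Gutman, P.O. and Cwikel, M. (1987). An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states. *IEEE Transactions on Automatic Control*, 32.

Joa, E. and Borrelli, F. (2024). Approximate solution of stochastic infinite horizon optimal control problems for constrained linear uncertain systems. arXiv:2401.12556.

Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z.S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.

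Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Liang, H., Cheng, J., Sinclair, S.R., and Du, Y. (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.

Nascimento, J.M. and Powell, W.B. (2009). An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem. *Mathematics of Operations Research*, 34.

Philpott, A., de Matos, V., and Finardi, E. (2013). On solving multistage stochastic programs with coherent risk measures. *Operations Research*, 61.

Rosolia, U. and Borrelli, F. (2017). Learning model predictive control for iterative tasks: a computationally efficient approach for linear system. arXiv:1702.07064.

Rosolia, U. and Borrelli, F. (2018). Learning model predictive control for iterative tasks. A data-driven control framework. *IEEE Transactions on Automatic Control*, 63(7), 1883–1896.

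Rosolia, U., Lian, Y., Maddalena, E.T., Ferrari-Trecate, G., and Jones, C.N. (2023). On the optimality and convergence properties of the iterative learning model predictive controller. *IEEE Transactions on Automatic Control*, 68(1), 556–563.

Rosolia, U., Zhang, X., and Borrelli, F. (2022). Robust learning model predictive control for linear systems performing iterative tasks. *IEEE Transactions on Automatic Control*, 67. arXiv:1911.09234.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Zhang, S. and Sun, X.A. (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196. arXiv:1912.13278.
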